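\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\e}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Peer-group effects without covariates:\\ the limits of confounding in higher-order Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daskalakis, Dikkala and Panageas estimate the strength $\beta$ of an order-$m$ peer-group effect from one sample of an $n$-node network. Their error is $2^{O(m)}\sqrt{d/n}$, provided that the individual effects are linear in $d$ observed covariates. We determine how far the dependence on the covariates can be removed, by giving every node its own unknown individual effect in $[-L,L]$. On \emph{every} hypergraph of bounded weighted degree, a peer effect of strength $(\tanh L)^m/(11m)$ can be forged exactly by random individual effects, so no estimator has smaller error. Conversely, under the hypergraph assumptions of that paper, one sample determines $\beta$ up to $2^{-\Omega(m)}$ once $n\ge 2^{O(m)}$, with no high-temperature condition. If each node belongs to boundedly many groups, the lower bound is tight for large $n$ up to a factor $O(m)$, and a simple voting estimator has error $O(\sqrt{m/n})+2^{-\Omega(m)}$ for all $n$ and $m$. Groups of logarithmic size are thus necessary and sufficient for the parametric rate, although there are more parameters than observed bits. Finally, we construct interactions that are only Lipschitz for which the error remains constant however large $m$ is.
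\end{abstract}

\section{Introduction}

Suppose that the members of a group behave in a coordinated way. Are they responding to one another, or were people of compatible dispositions simply placed together? An analyst who has measured the dispositions can hope to tell. Without such measurements the two explanations are, in general, confounded~\cite{Manski,ST}. We show that for higher-order peer effects the extent of this confounding is governed by the size of the groups.

Let $(V,E,w)$ be a known weighted hypergraph on $n$ nodes whose edges have between $2$ and $m$ vertices. We observe one vector $y\in\{\pm1\}^V$ drawn from
\begin{equation}\label{eq:model}
P_{h,\beta}(y)\propto\exp\big(h^\top y+\beta f(y)\big),\qquad f(y)=\sum_{\e\in E}w_\e\prod_{i\in \e}y_i .
\end{equation}
Daskalakis, Dikkala and Panageas~\cite{DDP20} take $h_i=\theta^\top x_i$ for observed covariates $x_i\in\mathbb R^d$. They prove that maximum pseudolikelihood recovers $(\theta,\beta)$ with error $2^{O(m)}\sqrt{d/n}$. For $\theta$, the factor $\sqrt d$ is present already in ordinary logistic regression. Our question is whether $\beta$ must pay for the covariates too. We therefore treat $h$ as an arbitrary unknown vector in $[-L,L]^n$. This covers every $d\le n$, as well as covariates that are unobserved or act nonlinearly.

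\begin{theorem}[Informal]\label{thm:informal}
Consider estimating $\beta$ from one sample of~\eqref{eq:model}, with $h\in[-L,L]^n$ unknown, on a hypergraph of bounded weighted degree (Assumption~\ref{a:deg}).
\begin{itemize}
\item On every such hypergraph, every estimator has worst-case error $\Omega((\tanh L)^m/m)$.
\item If the edges of size $m$ carry enough weight (Assumption~\ref{a:weight}), then error $2^{O(m)}/\sqrt n+2^{-\Omega(m)}$ is attainable in polynomial time.
\item If, in addition, each node lies in boundedly many edges (Assumption~\ref{a:member}), then error $O((\tanh L)^m)$ is attainable for large $n$, and error $O(\sqrt{m/n})+2^{-\Omega(m)}$ is attainable for all $n$.
\end{itemize}
\end{theorem}

\paragraph{Discussion of Main Result.}
As far as $\beta$ is concerned, the factor $\sqrt d$ in~\cite{DDP20} can be deleted, together with the covariates themselves. The price is an additive term $2^{-\Theta(m)}$, and there is no hypergraph on which it can be avoided. Under all three assumptions and with $m=o(n)$, consistent estimation is possible if and only if $m\to\infty$. For $m$-uniform hypergraphs the rate $\sqrt{m/n}$ is optimal even when $h$ is known. With $h$ unknown, it is attained when $m\ge C\log n$ and is unattainable when $m\le c\log n$.

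Disjoint groups of unit weight show where the quantity $(\tanh L)^m$ comes from. There, the product of the spins in a group $\e$ has mean $\tanh(\beta+\operatorname{artanh}\prod_{i\in\e}\tanh h_i)$, which hardly depends on $h$. This calculation does not survive overlaps. If two groups differ by the exchange of one member, the product of their monomials has degree two, and the mean above depends on $h$ at constant order for every $m$. Overlaps also obstruct the lower bound, because a node has only one field of size $L$ with which to imitate all the groups that contain it.

The degree assumption bounds the \emph{coefficients} of $f$. One of the questions left open in~\cite{DDP20} is what happens when $f$ is only Lipschitz. We show that our improvement then fails entirely: the error can be constant for arbitrarily large $m$.

\paragraph{Techniques.}
For the lower bound we invert the noise operator on $e^{\Delta f}$. This writes $e^{\Delta f}$ as a signed combination of the functions $e^{h^\top y}$. The coefficients are polymer partition functions, and an induction in the manner of Gruber and Kunz~\cite{GK} shows that they are positive.

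For the general upper bound we prove that such a forgery is impossible on a single group unless $\Delta$ is exponentially small. We locate a large Fourier coefficient of high degree and isolate it by a random restriction, whose density is chosen by a telescoping argument. Tests between convex hulls, as in Le Cam~\cite{LeCam}, then give an estimator.

For the rate $\sqrt{m/n}$ we use the Fortuin--Kasteleyn--Swendsen--Wang bonds, in the form given by Edwards and Sokal~\cite{ES}, as a statistical device. Bonds drawn at a trial value $b$ replace $\beta$ by $\beta-b$ on the nodes that they miss. A vote among the groups then reveals the sign of $\beta-b$.

\subsection{More Related Work}
Single-sample estimation of spin glasses goes back to Chatterjee~\cite{Chatterjee}. For pairwise interactions it has been extended to a constant field~\cite{GM}, linear fields~\cite{DDP19} and sparse linear fields~\cite{MNHBM}. The closest result on general fields is that of Dagan et al.~\cite{DDDGK}, also pairwise. Their bound is in terms of the metric entropy of the class of fields and is vacuous for $[-L,L]^n$. For higher-order interactions, Mukherjee, Son and Bhattacharya~\cite{MSB} estimate $\beta$ without a field, and Mukherjee, Sen and Wu~\cite{MSW} estimate it jointly with a constant field in cubic models. Miles and Bhattacharya~\cite{MB} give inference for a sparse $\theta$ when the interaction is known. All these works confine $h$ to a class of low complexity. We know of no earlier nontrivial single-sample guarantee for $\beta$ with unstructured fields.

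Ours is an incidental parameter problem~\cite{NS}, and bounding the hidden effects on the logit scale is familiar from sensitivity analysis~\cite{Rosenbaum}. Ver Steeg and Galstyan~\cite{VG} separate contagion from latent homophily by inequalities that hold for all mixtures of non-interacting models, using repeated observations over time. On the side of the lower bound, it is known that hidden units can produce higher-order interactions~\cite{BKM}, and that high-temperature quantum Gibbs states are mixtures of product states~\cite{BLMT}. What we need is a representation that keeps the total field at every node within a prescribed $L$ and has the optimal exponential rate in $m$.

\section{Preliminaries}

For $S\subseteq V$, we write $y_S$ and $y_{-S}$ for the spins inside and outside $S$, and $\chi_S(y)=\prod_{i\in S}y_i$. A function on the cube has an expansion $g=\sum_S\hat g(S)\chi_S$; see~\cite{ODonnell}. The norm $\norm g_W=\sum_S|\hat g(S)|$ is submultiplicative, and $|\hat g(S)|\le\norm g_\infty\le\norm g_W$. The derivative of the expansion in $y_i$ is denoted by $\partial_i g$.

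\subsection{Ising Model and Inference}
The parameters of~\eqref{eq:model} range over $h\in[-L,L]^n$ and $\beta\in[-B,B]$, where $L,B>0$ are arbitrary constants. Of the conditions that~\cite{DDP20} places on $\theta$ and the $x_i$, we thus keep only their consequence $|\theta^\top x_i|\le L$. Put
\[
\tau=\tanh L,\qquad q=\frac1{1+e^{2(L+B)}},\qquad p=e^{-4B}.
\]
The \emph{minimax error} $\Risk(f)$ is the infimum of all $r$ for which some, possibly randomized, estimator satisfies $P_{h,\beta}(|\hat\beta-\beta|\le r)\ge0.99$ for all $(h,\beta)$. If one law is both a mixture of laws $P_{h,b}$ and a mixture of laws $P_{h,b'}$, then $\Risk(f)\ge|b-b'|/2$.

\subsection{Assumptions}
\begin{assumption}[Bounded weighted degree]\label{a:deg}
$\sum_{\e\ni i}|w_\e|\le1$ for every node $i$.
\end{assumption}
\begin{assumption}[Weight at order $m$]\label{a:weight}
$\sum_{|\e|=m}w_\e^2\ge\kappa n/m$ for a constant $\kappa>0$.
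\end{assumption}
These are the two hypergraph assumptions of~\cite{DDP20}. Since $m$ varies here, we have normalized the second by $n/m$, the largest value that the first allows. The next assumption is used only where stated.
\begin{assumption}[Bounded membership]\label{a:member}
Every node lies in at most $D$ edges.
\end{assumption}
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $B,L,\kappa$, and on $D$ where Assumption~\ref{a:member} is in force.

Put $w=\kappa/2$, and call an edge \emph{heavy} if $|\e|=m$ and $|w_\e|\ge w$. Since $\sum_{|\e|=m}|w_\e|\le n/m$, the other edges of size $m$ contribute at most $wn/m$ to the sum in Assumption~\ref{a:weight}. Hence
\begin{equation}\label{eq:heavy}
\text{there are at least $wn/m$ heavy edges.}
\end{equation}
By Assumption~\ref{a:deg}, each spin takes each value with probability at least $q$ given the others. We use this through the following form of the Parity Lemma of~\cite{DDP20}.

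\begin{lemma}\label{lem:parity}
Suppose that exactly one monomial of $g$ contains the set $K$, and that its coefficient has modulus at least $w$. If all single-spin conditional probabilities are at least $q$, then $\Pr(|g|\ge w\mid y_{-K})\ge q^{|K|}$.
\end{lemma}
\begin{proof}
With $y_{-K}$ fixed, the coefficient of $\chi_K$ has modulus at least $w$. So $|g|\ge w$ for some value of $y_K$, and every value has conditional probability at least $q^{|K|}$.
\end{proof}

\subsection{Mixtures and Bonds}
An \emph{$L$-mixture} is a function $G(y)=\int e^{h^\top y}\,d\mu(h)$, where $\mu$ is a nonzero finite positive measure on fields with entries in $[-L,L]$. Fixing some spins in an $L$-mixture gives an $L$-mixture, and the product of two $L$-mixtures is a $2L$-mixture. The law $Q\propto G$ is a mixture of product laws with means in $[-\tau,\tau]$, so
\begin{equation}\label{eq:pile}
|\E_Q\chi_S|\le(\tanh L)^{|S|}\quad\text{for every }S.
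\end{equation}

Given $y$ and a number $b$, we draw \emph{bonds at level $b$} as follows. Each edge with $bw_\e\chi_\e(y)>0$ is opened independently with probability $1-e^{-2|bw_\e|}$, and all other edges stay closed. Let $\omega$ be the set of open edges, and $U$ the set of nodes that lie in no open edge. The next two statements allow singleton and repeated edges and any real $\beta$, so they apply to conditional models too.

\begin{lemma}[Bonds]\label{lem:bonds}
Let Assumption~\ref{a:deg} hold, let $y\sim P_{h,\beta}$, and draw bonds at a level $|b|\le2B$.
\begin{enumerate}
\item[(i)] If $S\subseteq U$ is determined by $\omega$, then given $\omega$ and $y_{-S}$ the law of $y_S$ is proportional to $\exp(h^\top y+(\beta-b)f(y))$.
\item[(ii)] For nonnegative weights $\alpha_i$, not all zero, write $\alpha(S)=\sum_{i\in S}\alpha_i$. Then
\[
\Pr\Big(\alpha(U)<\frac p2\,\alpha(V)\ \Big|\ y\Big)\le\frac{8|b|\max_\e\alpha(\e)}{p^2\,\alpha(V)} .
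\]
\end{enumerate}
\end{lemma}
\begin{proof}
As a function of $y$, the probability that $\e$ is closed is proportional to $e^{-bw_\e\chi_\e}$. The probability that it is open is proportional to $e^{-bw_\e\chi_\e}\mathbf 1\{bw_\e\chi_\e>0\}$. The indicators of the open edges do not involve $y_U$, which proves (i).

Given $y$, each node lies in $U$ with probability at least $e^{-2|b|}\ge p$. Changing the state of $\e$ changes $\alpha(U)$ by at most $\alpha(\e)$. By the Efron--Stein inequality,
\[
\operatorname{Var}(\alpha(U)\mid y)\le\sum_\e2|bw_\e|\,\alpha(\e)^2\le2|b|\,\alpha(V)\max_\e\alpha(\e).
\]
Chebyshev's inequality gives (ii).
\end{proof}

\begin{corollary}\label{cor:small}
Let $\nu$ be a model~\eqref{eq:model} on a node set $S$, with strength $|\Delta|\le2B$, that satisfies Assumption~\ref{a:deg} and has edges of size at most $k$. Then
\[
|\E_\nu\chi_S|\le\tau^{p|S|/2}+\frac{8|\Delta|k}{p^2|S|}.
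\]
\end{corollary}
\begin{proof}
Draw bonds at level $\Delta$. By (i), the spins in $U$ are conditionally independent with means in $[-\tau,\tau]$, so $|\E_\nu\chi_S|\le\E\tau^{|U|}$. Now apply (ii) with $\alpha_i=1$.
\end{proof}

The main theorem rests on four steps: an exact forgery of weak peer effects (I), the impossibility of forging stronger ones (II), a vote that detects the sign of $\beta-b$ (III), and a Lipschitz example (IV).

\section{Confounding: Lower Bound and Matching Estimators}

\begin{theorem}[Main (Formal)]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a:deg}, $\Risk(f)\ge\min\{B,\tau^m/(11m)\}$. If all edges have size $m$, then also $\Risk(f)\ge\frac12\min\{B,\sqrt{m/n}\}$, even when $h=0$ is known.
\item[(b)] Under Assumptions~\ref{a:deg} and~\ref{a:weight}, if $n\ge e^{Cm}$ then $\Risk(f)\le Ce^{-cm}$. If Assumption~\ref{a:member} holds as well, this improves to $\Risk(f)\le C\tau^m$.
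\item[(c)] Under Assumptions~\ref{a:deg}--\ref{a:member}, for all $n$ and $m$, $\Risk(f)\le C(\sqrt{m/n}+e^{-cm})$.
\item[(d)] There are $\kappa>0$ and $m_0$, depending only on $B$ and $L$, with the following property. For every $m\ge m_0$ and every multiple $n$ of $m$, some $f$ satisfies Assumption~\ref{a:weight} and $\max_i\norm{\partial_if}_\infty\le1$, and has $\Risk(f)\ge\min\{B,L\}$.
\end{enumerate}
The estimators in (b) and (c) run in expected time polynomial in $n$ and $|E|$.
\end{theorem}

\subsection{Forging a Peer Effect (I)}

\begin{lemma}[Forgery]\label{lem:forge}
Under Assumption~\ref{a:deg}, if $|\Delta|\le\tau^m/(11m)$ then $e^{\Delta f}$ is an $L$-mixture.
\end{lemma}
\begin{proof}
Put $t_\e=\tanh(\Delta w_\e)$. For $\Gamma\subseteq E$, let $t_\Gamma=\prod_{\e\in\Gamma}t_\e$. Let $V(\Gamma)$ be the set of nodes covered by $\Gamma$, and $\partial\Gamma$ the set of nodes covered an odd number of times. Then
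\[
e^{\Delta f(y)}\propto\prod_\e(1+t_\e\chi_\e(y))=\sum_{\Gamma}t_\Gamma\chi_{\partial\Gamma}(y).
\]
For $z\in\{\pm1\}^V$ and $W\subseteq V$ define
\[
\zeta(\Gamma)=t_\Gamma\,\tau^{-|\partial\Gamma|}\chi_{\partial\Gamma}(z),\qquad Z_W(z)=\sum_{\Gamma:\,V(\Gamma)\subseteq W}\zeta(\Gamma).
\]
We have $e^{Lz^\top y}=(\cosh L)^n\prod_i(1+\tau z_iy_i)$, and the average of $\chi_S(z)\prod_i(1+\tau z_iy_i)$ over $z$ is $\tau^{|S|}\chi_S(y)$. Hence $e^{\Delta f(y)}$ is a positive multiple of $\sum_zZ_V(z)e^{Lz^\top y}$. It remains to fix $z$ and prove that $Z_V>0$.

Let $u_\e=e\,\tau^{-m}|t_\e|$, so that $\sum_{\e\ni i}u_\e\le e/(11m)\le1/(4m)$. We first claim that for every node $i$,
\begin{equation}\label{eq:tree}
\sum_{\Gamma\text{ connected},\ i\in V(\Gamma)}\ \prod_{\e\in\Gamma}u_\e\le\frac1{2m}.
\end{equation}
Let $X_k$ be the maximum over $i$ of this sum restricted to $|\Gamma|\le k$, so that $X_0=0$. Removing an edge $\e\ni i$ from a connected $\Gamma$ leaves vertex-disjoint components, each of which meets $\e$. Assign each component to its first vertex in $\e$. This shows that $X_{k+1}\le(1+X_k)^m/(4m)$. If $X_k\le1/(2m)$, then $X_{k+1}\le\sqrt e/(4m)\le1/(2m)$, and~\eqref{eq:tree} follows.

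We now show by induction on $|W|$ that $Z_W\ge e^{-1/m}Z_{W\setminus\{i\}}>0$ for all $i\in W$, starting from $Z_\emptyset=1$. The weight $\zeta$ is multiplicative over vertex-disjoint unions. Splitting off the component that covers $i$ gives
\[
Z_W=Z_{W\setminus\{i\}}+\sum_{\Gamma\text{ connected},\ i\in V(\Gamma)\subseteq W}\zeta(\Gamma)\,Z_{W\setminus V(\Gamma)} .
\]
Since $|V(\Gamma)|\le m|\Gamma|$, the induction hypothesis gives $0<Z_{W\setminus V(\Gamma)}\le e^{|\Gamma|}Z_{W\setminus\{i\}}$. Also $e^{|\Gamma|}|\zeta(\Gamma)|\le\prod_{\e\in\Gamma}u_\e$. By~\eqref{eq:tree},
\[
Z_W\ge\Big(1-\frac1{2m}\Big)Z_{W\setminus\{i\}}\ge e^{-1/m}Z_{W\setminus\{i\}}.\qedhere
\]
\end{proof}

\subsection{Stronger Peer Effects Cannot Be Forged (II)}

Fixing all spins outside a heavy edge leaves a model on $m$ spins. Accordingly, call $F:\{\pm1\}^m\to\mathbb R$ a \emph{local interaction} if $\hat F(\emptyset)=0$, $|\hat F([m])|\ge w$, and $\norm{\partial_iF}_W\le1$ for all $i$. When Assumption~\ref{a:member} is in force, we also require that each variable occur in at most $D$ monomials. Note that $\norm F_W\le m$.

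\begin{lemma}[Rigidity]\label{lem:rigid}
Let $F$ be a local interaction, let $G_0,G_1$ be $L$-mixtures, and let $|\Delta|\le2B$. If
\begin{equation}\label{eq:close}
\norm{\log(G_0/G_1)-\Delta F}_\infty\le\varepsilon\le1,
\end{equation}
then $|\Delta|\le C(\varepsilon+e^{-cm})$.
\end{lemma}
\begin{proof}
Assume $\Delta\ne0$, and put $\Lambda=e^{4B}$ and $\rho=\tanh(2L)$.

\emph{Step 1: reduction to bounded norm.} The function $g=\partial_mF$ of $m-1$ spins has $\norm g_W\le1$ and $|\hat g([m-1])|\ge w$. The functions
\[
H_0=G_0(\cdot,+1)\,G_1(\cdot,-1),\qquad H_1=G_0(\cdot,-1)\,G_1(\cdot,+1)
\]
are $2L$-mixtures, and $|\log(H_0/H_1)-2\Delta g|\le2\varepsilon$. Let $R=(e^{2\Delta g}-1)/(2\Delta)$. The exponential series gives $\norm R_W\le\Lambda$, and
\begin{equation}\label{eq:ratio}
|H_0/H_1-1-2\Delta R|\le7\Lambda\varepsilon,\qquad H_0/H_1\le8\Lambda .
\end{equation}

\emph{Step 2: $R$ has a large coefficient of high degree.} The map $x\mapsto(e^{2\Delta x}-1)/(2\Delta)$ has derivative in $[1/\Lambda,\Lambda]$ on $[-1,1]$. So $g=\varphi(R)$ for a $\Lambda$-Lipschitz function $\varphi:[-\Lambda,\Lambda]\to[-1,1]$. A Bernstein polynomial approximates $\varphi$ within $w/2$, with degree $k$ and coefficients bounded in terms of $\Lambda$ and $w$ alone. Comparing coefficients of $\chi_{[m-1]}$, we find $1\le j\le k$ with $|\widehat{R^j}([m-1])|\ge c$. This coefficient is the sum of $\hat R(T_1)\cdots\hat R(T_j)$ over the tuples whose symmetric difference is $[m-1]$. In each tuple some set has size at least $(m-1)/k$, and that set is determined by the others. Thus
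\[
c\le j\Lambda^{j-1}\max_{|T|\ge(m-1)/k}|\hat R(T)| .
\]
Fix $T$ with $|T|\ge(m-1)/k$ and $|\hat R(T)|\ge c_1$, where $c_1>0$ is a constant.

\emph{Step 3: isolating the coefficient.} For $S\subseteq T$ put
\[
J(S)=\sum_{T'\not\supseteq S}|\hat R(T')|\,\rho^{|S\setminus T'|}.
\]
Let $S_j$ contain each element of $T$ independently with probability $\pi_j=(1-\rho)^j$. Since $1-\pi_j+\rho\pi_j=1-\pi_{j+1}$,
\[
\E J(S_j)=\sum_{T'}|\hat R(T')|\Big((1-\pi_{j+1})^{|T\setminus T'|}-(1-\pi_j)^{|T\setminus T'|}\Big).
\]
The sum over $j\ge1$ telescopes and is at most $\Lambda$. Hence $\E J(S_j)\le c_1/8$ for some $j\le\lceil8\Lambda/c_1\rceil$. For this $j$, we have $J(S_j)\le c_1/2$ with probability at least $3/4$. We also have $|S_j|\ge\lfloor\pi_j|T|\rfloor$ with probability at least $1/2$. So there is a set $S\subseteq T$ with $J(S)\le c_1/2$ and $\rho^{|S|}\le Ce^{-cm}$.

\emph{Step 4: testing against $\chi_S$.} When $y_{-S}$ is fixed, the coefficient of $\chi_S$ in $R$ is $\sum_{T'\supseteq S}\hat R(T')\chi_{T'\setminus S}(y)$. This polynomial has $\hat R(T)$ among its coefficients, so we can fix $y_{-S}$ to give it modulus at least $c_1$. Let $Q_0,Q_1$ be the laws of $y_S$ proportional to the resulting restrictions of $H_0,H_1$. By~\eqref{eq:pile} with $2L$ in place of $L$,
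\[
|\E_{Q_1}\chi_SR|\ge c_1-J(S)\ge c_1/2,\qquad|\E_{Q_1}\chi_S|\le\rho^{|S|},
\]
\[
|\E_{Q_1}[\chi_SH_0/H_1]|=\E_{Q_1}[H_0/H_1]\;|\E_{Q_0}\chi_S|\le8\Lambda\rho^{|S|}.
\]
Together with~\eqref{eq:ratio}, these give $c_1|\Delta|\le(1+8\Lambda)\rho^{|S|}+7\Lambda\varepsilon$.
\end{proof}

With bounded membership we recover the exponential rate of Lemma~\ref{lem:forge}. The proof is in the appendix.

\begin{lemma}[Sharp rigidity]\label{lem:sharp}
In the setting of Lemma~\ref{lem:rigid}, let Assumption~\ref{a:member} be in force. If~\eqref{eq:close} holds with $\varepsilon=\tau^m$, then $|\Delta|\le C\tau^m$.
\end{lemma}

\begin{lemma}[From rigidity to estimation]\label{lem:tournament}
Let Assumptions~\ref{a:deg} and~\ref{a:weight} hold, and let $0<\varepsilon\le1$. Suppose that~\eqref{eq:close} implies $|\Delta|\le r$, for all local interactions, all $L$-mixtures and all $|\Delta|\le2B$. If $n\ge e^{Cm}\varepsilon^{-4}$, then $\Risk(f)\le r+\varepsilon$.
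\end{lemma}
\begin{proof}
Put $\lambda=q^m\varepsilon$ and $\eta=\lambda/(32(B+1))$.

\emph{Local tests.} For a local interaction $F$, let $\mathcal M_b$ be the convex hull of the laws proportional to $e^{h^\top y+bF}$ with $h\in[-L,L]^m$. It is spanned by the $2^m$ laws with $h\in\{\pm L\}^m$, because on $\{\pm1\}$ the function $e^{h_iy_i}$ is a nonnegative combination of $e^{\pm Ly_i}$. Every element of $\mathcal M_b$ equals $e^{bF}$ times an $L$-mixture, and all its atoms are at least $q^m$. If $P\in\mathcal M_b$ and $P'\in\mathcal M_{b'}$ satisfy $\norm{P-P'}_1\le\lambda$, then $|\log(P/P')|\le\varepsilon$, and hence $|b-b'|\le r$. So when $|b-b'|>r$, linear programming duality gives a function $\psi^{b,b'}=-\psi^{b',b}$, bounded by $2$, whose mean is at least $\lambda/2$ on $\mathcal M_b$ and at most $-\lambda/2$ on $\mathcal M_{b'}$.

\emph{Weakly coupled groups.} Each node lies in at most $1/w$ heavy edges. By~\eqref{eq:heavy}, a greedy choice gives $N_0\ge w^2n/m^2$ disjoint heavy edges. Keep each independently with probability $\pi=\eta/(2m^2)$. The \emph{cross weight} of a kept edge is the total absolute weight of the edges that meet both it and another kept edge. Its expectation is at most $m^2\pi=\eta/2$. Discard the kept edges whose cross weight exceeds $\eta$. On average at least $\pi N_0/2$ remain, so with probability at least $\pi/4$ we are left with edges $\e_1,\dots,\e_N$ with $N\ge\pi N_0/4$. Repeat until this happens.

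Condition on the spins outside these edges. Let $F_\ell$ be the sum of $w_\e\chi_\e$ over the edges that meet $\e_\ell$ and no other $\e_k$. It is a local interaction in $y_{\e_\ell}$, because the only edge containing $\e_\ell$ is $\e_\ell$ itself. Let $\psi_\ell^{b,b'}$ be its tests.

\emph{The estimator.} Take a grid in $[-B,B]$ with spacing at most $\eta/m$ and $O(m/\eta)$ points. For grid points with $|b-b'|>r$, say that $b$ \emph{beats} $b'$ if $\sum_\ell\psi_\ell^{b,b'}(y_{\e_\ell})>0$. Output a grid point that beats all grid points at distance more than $r$ from it, or $0$ if there is none.

Let $b^*$ be the grid point nearest to $\beta$. Given all other spins, the exponent in the law of $y_{\e_\ell}$ differs from $h^\top y+b^*F_\ell$, up to an additive constant, by at most $(B+1)\eta$. That law is therefore within $\ell_1$ distance $4(B+1)\eta=\lambda/8$ of $\mathcal M_{b^*}$. So $\psi_\ell^{b^*,b'}$ has conditional mean at least $\lambda/4$. By the Azuma--Hoeffding inequality, $b^*$ fails to beat a given $b'$ with probability at most $e^{-N\lambda^2/128}$.

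Since $N\lambda^2\ge cq^{3m}\varepsilon^3n/m^4$, a union bound shows that $b^*$ wins all its comparisons with probability at least $0.99$. In that case the output is within $r$ of $b^*$. The number and size of the linear programs, and the expected number of repetitions above, are polynomial in $n$.
\end{proof}

\subsection{A Vote on the Sign of $\beta-b$ (III)}

Assumptions~\ref{a:deg}--\ref{a:member} hold throughout this subsection. Put
\[
c_0=\frac{\tanh(2Bw)}{2B},\qquad\gamma=\frac{c_0p^3}{128}.
\]
We first find many large sets that no edge splits substantially. The greedy construction is in the appendix.

\begin{lemma}[Cores]\label{lem:cores}
One can find in polynomial time heavy edges $\e_1,\dots,\e_N$, with $N\ge cn/m$, and for each $\ell$ disjoint sets $A_\ell,K_\ell\subseteq\e_\ell$, such that the following hold. Here $W_\ell$ is the union of the edges containing $A_\ell$.
\begin{enumerate}
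\item[(i)] $|A_\ell|\ge\gamma^Dm/2$, and every edge either contains $A_\ell$ or meets it in at most $\gamma|A_\ell|$ nodes.
\item[(ii)] $A_\ell\cap W_k=\emptyset$ for $k<\ell$.
\item[(iii)] $|K_\ell|\le D$, the only edge containing $A_\ell\cup K_\ell$ is $\e_\ell$, and $K_\ell\cap W_k=\emptyset$ for $k\ne\ell$.
\end{enumerate}
\end{lemma}

Let $g_\ell=\sum_{\e\supseteq A_\ell}w_\e\chi_\e$. It depends only on $y_{W_\ell}$, and $|g_\ell|$ does not depend on $y_{A_\ell}$. For a trial value $b\in[-B,B]$, draw bonds at level $b$ and define
\[
I_\ell=\mathbf 1\Big\{|g_\ell(y)|\ge w\text{ and }|A_\ell\cap U|\ge\frac p4|A_\ell|\Big\},\qquad
\Psi(b)=\sum_{\ell=1}^NI_\ell\,\sgn g_\ell(y).
\]

\begin{lemma}[The vote]\label{lem:vote}
If $\Delta=\beta-b$ satisfies $|\Delta|\ge Ce^{-cm}$, then
\[
\Pr\big(\Delta\,\Psi(b)\le0\big)\le C/N+e^{-cN\Delta^2}.
\]
\end{lemma}
\begin{proof}
We take $\Delta>0$. For $\Delta<0$, replace $\sgn g_\ell$ by $-\sgn g_\ell$ and $\Delta$ by $|\Delta|$ in the bounds below.

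\emph{Each vote leans the right way.} Let $S=A_\ell\cap U$, and condition on $\omega$ and $y_{-S}$. This determines $I_\ell$. Suppose that $I_\ell=1$, so that $s=\sgn g_\ell$ equals $\pm\chi_S$. By Lemma~\ref{lem:bonds}(i), the law of $y_S$ is proportional to $(1+ts)\nu$. Here $t=\tanh(\Delta|g_\ell|)\ge c_0\Delta$, and $\nu$ is the model of strength $\Delta$ induced on $S$ by the edges that do not contain $A_\ell$. These edges meet $S$ in at most $\gamma|A_\ell|\le4\gamma|S|/p$ nodes, and $|S|\ge p\gamma^Dm/8$. By Corollary~\ref{cor:small} and the hypothesis on $\Delta$,
\[
|\E_\nu s|\le\tau^{p^2\gamma^Dm/16}+\frac{32\gamma\Delta}{p^3}\le\frac{c_0\Delta}2\le\frac t2 .
\]
The conditional mean of $s$ is therefore
\[
\frac{t+\E_\nu s}{1+t\,\E_\nu s}\ge\frac t4\ge\frac{c_0\Delta}4 .
\]
So $Y_\ell=I_\ell(\sgn g_\ell-c_0\Delta/4)$ has nonnegative mean given $\omega$ and $y_{-S}$. By Lemma~\ref{lem:cores}(ii), these data determine $Y_1,\dots,Y_{\ell-1}$. Since $|Y_\ell|\le2$, Azuma's inequality gives
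\begin{equation}\label{eq:azuma}
\Pr\Big(\sum_\ell Y_\ell\le-u\Big)\le e^{-u^2/(8N)}\qquad(u>0).
\end{equation}

\emph{Many groups vote.} Let $\mathcal J=\{\ell:|g_\ell|\ge w\}$. By Lemmas~\ref{lem:parity} and~\ref{lem:cores}(iii), $\Pr(\ell\in\mathcal J\mid y_{-K_\ell})\ge q^D$, and $y_{-K_\ell}$ determines all the other $g_k$. Hence $|\mathcal J|$ dominates a $\mathrm{Bin}(N,q^D)$ variable. It is at least $q^DN/2$ except with probability $C/N$.

Given such a $y$, apply Lemma~\ref{lem:bonds}(ii) with $\alpha_i=1/|A_\ell|$ for $i\in A_\ell$, $\ell\in\mathcal J$, and $\alpha_i=0$ elsewhere. The cores are disjoint, so $\alpha(V)=|\mathcal J|$ and $\alpha(\e)\le2\gamma^{-D}$. Except with probability $C/N$, the fractions $|A_\ell\cap U|/|A_\ell|$ average at least $p/2$ over $\mathcal J$. In that case at least $p|\mathcal J|/4$ of them are at least $p/4$. So $\sum_\ell I_\ell\ge pq^DN/8$ except with probability $C/N$.

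Finally, $\Psi(b)=\sum_\ell Y_\ell+(c_0\Delta/4)\sum_\ell I_\ell$. Take $u=c_0pq^D\Delta N/32$ in~\eqref{eq:azuma}.
\end{proof}

\subsection{Lipschitz Interactions (IV)}

Lemma~\ref{lem:rigid} used the bound on $\norm{\partial_iF}_W$. The next lemma shows that a bound on $\norm{\partial_iF}_\infty$ cannot replace it. The construction, given in the appendix, is a random energy model~\cite{Derrida} in its frozen phase, built on words of even parity.

\begin{lemma}\label{lem:rem}
For every $L_0>0$ there is $c_2>0$ such that, for all large $m$, some $L_0$-mixture $G$ on $\{\pm1\}^m$ satisfies $|\widehat{\log G}([m])|\ge c_2$.
\end{lemma}

\paragraph{Putting it all together.}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $\Delta=\min\{B,\tau^m/(11m)\}$. By Lemma~\ref{lem:forge}, both $e^{\Delta f}$ and $e^{-\Delta f}$ are $L$-mixtures. Since $1=e^{-\Delta f}e^{\Delta f}$, the uniform law is a mixture of laws $P_{h,\Delta}$ and also a mixture of laws $P_{h,-\Delta}$. Hence $\Risk(f)\ge\Delta$.

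Now let all edges have size $m$, and let $\Delta=\min\{B,\sqrt{m/n}\}$. Put $v_i=\sum_{\e:\max\e=i}|w_\e|$, so that $v_i\le1$ and $\sum_iv_i\le n/m$. Under the uniform law, grouping the monomials by their last vertex writes $f$ as a sum of martingale differences bounded by the $v_i$. Therefore
\[
\mathrm{KL}(P_{0,0}\,\|\,P_{0,\Delta})=\log\E_{0,0}\,e^{\Delta f}\le\frac{\Delta^2}2\sum_iv_i^2\le\frac12 .
\]
By Pinsker's inequality the two laws are within total variation distance $1/2$, so $\Risk(f)\ge\Delta/2$.

(b) Apply Lemma~\ref{lem:tournament} with $\varepsilon=e^{-cm}$ and Lemma~\ref{lem:rigid}, or with $\varepsilon=\tau^m$ and Lemma~\ref{lem:sharp}.

(c) We may assume that $N$ exceeds a large constant, since otherwise the trivial bound $B$ suffices. Divide $[-B,B]$ into $M=\lceil\sqrt N\rceil$ equal intervals and run bisection on their endpoints. At a queried point $b$, move the lower end of the bracket to $b$ if $\Psi(b)>0$, and the upper end otherwise. Output the lower end of the final bracket.

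For the analysis, draw the bonds for all grid points in advance. Let $r=C'(N^{-1/2}+e^{-cm})$. By Lemma~\ref{lem:vote}, the probability that some grid point with $|b-\beta|\ge r$ gives the wrong sign is at most
\[
\frac{C(M+1)}N+2\sum_{j\ge0}e^{-c(C'+Bj)^2}.
\]
This is below $0.01$ for large $C'$ and $N$. Outside this event, the lower end never exceeds $\beta+r$ and the upper end never falls below $\beta-r$. The error is then at most $r+2B/M$, and $N\ge cn/m$.

(d) Take $G$ from Lemma~\ref{lem:rem} with $L_0=\min\{B,L\}$. Flipping a spin changes $\log G$ by at most $2L_0$, so $|\partial_i\log G|\le L_0$. We can therefore write
\[
\log G(y)=\text{const}+v^\top y+2L_0F(y),
\]
where $|v_i|\le L_0$, the monomials of $F$ have degree at least two, and $|\partial_iF|\le1$. Then $e^{v^\top y+L_0F}\propto Ge^{-L_0F}$. In words, the model with field $v$ and strength $L_0$ is a mixture of models with strength $-L_0$. The same holds for the sum $f$ of $n/m$ disjoint copies of $F$, which satisfies Assumption~\ref{a:weight} with $\kappa=(c_2/(2L_0))^2$.
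\end{proof}

\section{Conclusion}
In the model of~\cite{DDP20}, bounded individual effects can always imitate a peer-group effect of strength exponentially small in $m$, and they cannot imitate more. Covariates are needed only to estimate $\beta$ beyond this resolution. We leave three questions open.
\begin{itemize}
\item Is the limiting error $(\tanh L)^{m+o(m)}$ under Assumptions~\ref{a:deg} and~\ref{a:weight} alone? The exponent that we obtain there deteriorates quickly as $\kappa$ decreases.
\item Under these two assumptions, can the requirement $n\ge e^{Cm}$ be replaced by a sampling error of $\mathrm{poly}(m)/\sqrt n$?
\item With bounded membership, can one estimator attain $O(\sqrt{m/n}+(\tanh L)^m)$ for all $n$?
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{BLMT} A.~Bakshi, A.~Liu, A.~Moitra and E.~Tang. High-temperature Gibbs states are unentangled and efficiently preparable. In \emph{FOCS}, 2024.
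\bibitem{BKM} G.~Bresler, F.~Koehler and A.~Moitra. Learning restricted Boltzmann machines via influence maximization. In \emph{STOC}, 2019.
\bibitem{Chatterjee} S.~Chatterjee. Estimation in spin glasses: a first step. \emph{Ann. Statist.} 35, 2007.
\bibitem{DDDGK} Y.~Dagan, C.~Daskalakis, N.~Dikkala, S.~Goel and A.~V.~Kandiros. Statistical estimation from dependent data. arXiv:2107.09773, 2021.
\bibitem{DDP19} C.~Daskalakis, N.~Dikkala and I.~Panageas. Regression from dependent observations. In \emph{STOC}, 2019.
\bibitem{DDP20} C.~Daskalakis, N.~Dikkala and I.~Panageas. Logistic regression with peer-group effects via inference in higher-order Ising models. In \emph{AISTATS}, 2020.
\bibitem{Derrida} B.~Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24, 1981.
\bibitem{ES} R.~G.~Edwards and A.~D.~Sokal. Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Phys. Rev. D} 38, 1988.
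\bibitem{GM} P.~Ghosal and S.~Mukherjee. Joint estimation of parameters in Ising model. \emph{Ann. Statist.} 48, 2020.
\bibitem{GK} C.~Gruber and H.~Kunz. General properties of polymer systems. \emph{Comm. Math. Phys.} 22, 1971.
\bibitem{LeCam} L.~Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 1973.
\bibitem{Manski} C.~F.~Manski. Identification of endogenous social effects: the reflection problem. \emph{Rev. Econ. Stud.} 60, 1993.
\bibitem{MB} J.~Miles and S.~Bhattacharya. Inference in high-dimensional logistic regression under tensor network dependence. arXiv:2603.20082, 2026.
\bibitem{MNHBM} S.~Mukherjee, Z.~Niu, S.~Halder, B.~B.~Bhattacharya and G.~Michailidis. Logistic regression under network dependence. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{MSW} S.~Mukherjee, A.~Sen and Q.~Wu. Joint parameters estimation in cubic tensor model. arXiv:2607.29619, 2026.
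\bibitem{MSB} S.~Mukherjee, J.~Son and B.~B.~Bhattacharya. Estimation in tensor Ising models. arXiv:2008.12882, 2020.
\bibitem{NS} J.~Neyman and E.~L.~Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1948.
\bibitem{ODonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Rosenbaum} P.~R.~Rosenbaum. \emph{Observational Studies}, second edition. Springer, 2002.
\bibitem{ST} C.~R.~Shalizi and A.~C.~Thomas. Homophily and contagion are generically confounded in observational social network studies. \emph{Sociol. Methods Res.} 40, 2011.
\bibitem{VG} G.~Ver Steeg and A.~Galstyan. Statistical tests for contagion in observational social network studies. In \emph{AISTATS}, 2013.
\end{thebibliography}

\appendix
\section{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
The claim is trivial for bounded $m$, so let $m$ be large. By Lemma~\ref{lem:rigid}, $m^2|\Delta|$ is then as small as we wish.

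Call a monomial of $F$ \emph{large} if its degree exceeds $m/2$. There are at most $2D$ large monomials, and their total absolute weight is at most $2$. Fix an integer $k$ with $4\tau^k\le w^2q^{2D}/4$. We may assume $2Dk<m/2$. At most $2D-1$ large monomials differ from $\chi_{[m]}$. So for some $s\in\{0,k,\dots,(2D-1)k\}$, no monomial of $F$ has degree in $[m-s-k,\,m-s)$. Let $\psi$ be the part of $F$ of degree at least $m-s$, and let $Q_j\propto G_j$.

For each monomial of $\psi$ other than $\chi_{[m]}$, choose a variable that it omits. Apply Lemma~\ref{lem:parity} to this set of variables, in each product component of $Q_1$. This gives $\E_{Q_1}\psi^2\ge w^2q^{2D}$. Treating the large and the remaining monomials of $F-\psi$ separately, \eqref{eq:pile} gives
\[
|\E_{Q_1}\psi(F-\psi)|\le4\tau^k+2m\tau^{m/2-s}.
\]
Hence $\E_{Q_1}\psi F\ge w^2q^{2D}/2$ for large $m$.

By~\eqref{eq:close}, $G_0/G_1=1+\Delta F+O(m^2\Delta^2+\tau^m)$ uniformly. By~\eqref{eq:pile}, both $\E_{Q_1}\psi$ and
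\[
\E_{Q_1}[\psi\,G_0/G_1]=\E_{Q_1}[G_0/G_1]\;\E_{Q_0}\psi
\]
are $O(\tau^{m-s})$. Since $s$ is bounded, multiplying the expansion by $\psi$ and taking expectations gives $|\Delta|\le C(\tau^m+m^2\Delta^2)$. The last term is absorbed into the left side.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cores}]
Suppose that $\ell$ cores have been chosen. The set $W=W_1\cup\dots\cup W_\ell$ has at most $\ell Dm$ nodes. So at most $2D^2\ell$ heavy edges have more than half their nodes in $W$. By~\eqref{eq:heavy}, as long as $2D^2\ell<wn/m$ there is a heavy edge $\e_{\ell+1}$ for which $A=\e_{\ell+1}\setminus W$ has at least $m/2$ nodes.

While some edge $\e$ satisfies $\gamma|A|<|\e\cap A|<|A|$, replace $A$ by $A\cap\e$. The set stays nonempty, and each step increases the number of edges containing it. Hence there are at most $D$ steps. Let $A_{\ell+1}$ be the final set. This produces at least $wn/(2D^2m)$ cores satisfying (i) and (ii).

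For each edge $\e\supseteq A_\ell$ other than $\e_\ell$, put one node of $\e_\ell\setminus\e$ into $K_\ell$. Such a node exists because $|\e|\le m=|\e_\ell|$. This gives the first two claims of (iii).

By (ii), no edge contains two cores. So every node lies in at most $D$ of the sets $W_k$, and $K_\ell$ meets at most $D^2$ of them. Join $\ell$ and $k\ne\ell$ when $K_\ell\cap W_k\ne\emptyset$. The resulting graph has average degree at most $2D^2$. The minimum-degree greedy algorithm finds an independent set containing at least a fraction $1/(2D^2+1)$ of the indices. We keep those indices, in their original order.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rem}]
Put $a=e^{L_0}$, and for $x>0$ define
\[
\sigma(x)=\sum_{k\in\mathbb Z}(-a)^k\log(1+xa^{-2k}).
\]
Its derivative $\sum_k(-a)^k/(x+a^{2k})$ is meromorphic on $\mathbb C\setminus\{0\}$ and has a pole at $-1$. So it does not vanish identically on $(0,\infty)$, and we can fix $x>0$ with $\sigma(x)\ne0$.

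Let $r=\lfloor m/(1+a)\rfloor$ and $u_k=\binom m{r+k}/\binom mr$ for $k\in\mathbb Z$. For each $k$, $u_k\to a^k$ as $m\to\infty$. By log-concavity, $u_k\le u_1^k$ for all $k$. So for large $m$,
\begin{equation}\label{eq:dom}
u_k\le a^{4k/3}\quad(k\ge0),\qquad u_k\le a^{2k/3}\quad(k<0).
\end{equation}

Let $\delta>0$. For each $z\in\{\pm1\}^m$ with $\chi_{[m]}(z)=1$, draw an independent Poisson variable $N_z$ of mean $\delta/\binom mr$. Writing $d_H$ for the Hamming distance, set
\[
G(y)=1+x\sum_zN_z\,a^{-2(d_H(z,y)-r)}.
\]
Since $z^\top y=m-2d_H(z,y)$, this is an $L_0$-mixture.

Fix $y$, and call $k$ \emph{admissible} if $(-1)^{r+k}=\chi_{[m]}(y)$. The sum of the $N_z$ at distance $r+k$ from $y$ is Poisson with mean $\delta u_k$ if $k$ is admissible, and is zero otherwise. Using $\log(1+v)=\int_0^\infty e^{-t}(1-e^{-tv})\,dt/t$, we get
\[
\E\log G(y)=\int_0^\infty e^{-t}\big(1-e^{-\delta\Phi_y(t)}\big)\frac{dt}t,\qquad
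\Phi_y(t)=\sum_{k\text{ admissible}}u_k\big(1-e^{-txa^{-2k}}\big).
\]
Bound $1-e^{-v}$ by $v$ when $k\ge0$ and by $v^{1/4}$ when $k<0$. With~\eqref{eq:dom} this gives $\Phi_y(t)\le C(t+t^{1/4})$. Therefore, uniformly in $y$ and large $m$,
\[
\E\log G(y)=\delta\sum_{k\text{ admissible}}u_k\log(1+xa^{-2k})+O(\delta^2).
\]
Multiply by $\chi_{[m]}(y)$ and average over $y$. By~\eqref{eq:dom} and dominated convergence,
\[
\E\,\widehat{\log G}([m])=\frac{(-1)^r\delta}2\big(\sigma(x)+o(1)\big)+O(\delta^2)\qquad(m\to\infty).
\]
For a small fixed $\delta$ and all large $m$, this has modulus at least $c_2=\delta|\sigma(x)|/4$. Some realization of $G$ then satisfies $|\widehat{\log G}([m])|\ge c_2$.
\end{proof}

\end{document}
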